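\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\pr}{\mathfrak{p}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Optimal Closeness Testing from Stratified Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to test whether two populations have the same distribution on $d$ symbols when each is observed through many heterogeneous sources, with a fixed number $m$ of draws per source. With iid data, detecting an $\ell_1$ distance $\eps$ takes on the order of $d^{2/3}/\eps^{4/3}+\sqrt d/\eps^2$ observations. Previous work showed that one draw per source rules out sublinear testing and that three draws allow it, but did not determine the optimal rates or the case of two draws. We find the sample complexity for every $m$, up to absolute constants. Three draws match the iid rate. Two draws do not: the optimal rate is $d^{3/4}/\eps^{3/2}+\sqrt d/\eps^2$. For testing against a known distribution, we show that two draws already match the iid rate. Our tests rest on the fact that stratification reduces variance. Our lower bound exploits the fact that this reduction can differ between two populations with the same distribution.
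\end{abstract}

\section{Introduction}

Many applications call for comparing two populations over a very large set of outcomes. A platform may compare the queries of two groups of users, or a laboratory the sequences found in two cohorts. The number $d$ of outcomes can far exceed the sample size, so that neither distribution can be learned. One can nevertheless test whether they are equal. This task, \emph{closeness testing}, is a basic problem in distribution testing, and its sample complexity is known exactly up to constants \citep{batu2013,valiant2011,chan2014,dk2016}.

That theory assumes iid draws from each population. In practice, a population often consists of many sources, such as users or patients, each with its own distribution and each contributing a fixed, small number of observations. This is \emph{stratified sampling}. The question of interest concerns the pooled distributions, and these can agree even when no two sources do.

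\citet{kallus2020} compared stratified sampling with iid sampling from the pooled distribution in the context of off-policy evaluation. We start from two of their ideas. One is that a linear statistic has the same mean under the two schemes and no larger variance under stratification. The other is to regard the data as $m$ independent copies of one whole stratified dataset. They show that the two schemes have the same efficiency bound as $m\to\infty$. We ask whether the schemes remain equivalent for high-dimensional testing, and if so, how many copies this takes.

Testing in this model was introduced by \citet{garg2023}. They showed that $m=1$ requires a number of observations at least linear in $d$, and gave a sublinear closeness test for $m=3$. This leaves a \emph{gap}. Two draws suffice to estimate the squared Euclidean distance without bias, so one may suspect that the third draw is only a convenience of the analysis. We show that it is necessary: without it, the sample complexity is larger by a power of $d$.

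We make three contributions. First, we determine the sample complexity of closeness testing for every $m$, jointly in $d$ and the accuracy $\eps$ (Section~\ref{sec:opt}). Second, we attain these rates with simple bilinear statistics, which also give the optimal rate for testing against a known distribution (Section~\ref{sec:tests}). Third, we prove the matching lower bound for $m=2$, which is our main technical result (Section~\ref{sec:lower}). The proof uses an algebraic identity to move the evidence against the null hypothesis from rare symbols to frequent ones, where sampling noise hides it. All proofs are in Appendix~\ref{app:proofs}.

\section{Background}

We first define the problem and then review what is known about it.

\subsection{Problem Setup}

Each of two populations consists of $K$ strata. The strata have unknown and unrestricted distributions $p_1,\dots,p_K$ and $q_1,\dots,q_K$ on $[d]=\{1,\dots,d\}$, where $d\ge2$. The pooled distributions are
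\[
p_*=\frac1K\sum_{k=1}^Kp_k,\qquad q_*=\frac1K\sum_{k=1}^Kq_k.
\]
We observe $m$ draws from every stratum, together with their stratum labels. All draws are independent, and $n=mK$ is the sample size per population.

A possibly randomized test is \emph{valid} if, for all choices of the strata, it accepts with probability at least $2/3$ when $p_*=q_*$ and rejects with probability at least $2/3$ when $\|p_*-q_*\|_1\ge\eps$. Here $0<\eps\le1$. In \emph{identity testing}, $q_*$ is replaced by a known distribution $q$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$.

\subsection{Previous Work and the Two-Draw Gap}

For iid samples, \citet{chan2014} proved that the number of observations necessary and sufficient for closeness testing is of order
\begin{equation}\label{eq:iid}
d^{2/3}/\eps^{4/3}+\sqrt d/\eps^2.
\end{equation}
Identity testing requires on the order of $\sqrt d/\eps^2$ observations already for uniform $q$ \citep{paninski2008}. Both lower bounds apply to our model, since all strata of a population may coincide.

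The closest work is that of \citet{garg2023}. For $m=1$, they show that $p_*$ can be learned from $O(d/\eps^2)$ observations and that testing requires $\Omega(d)$. For $m=2$, they give a collision-based identity test using $O(\sqrt d/\eps^2+1/\eps^4)$ observations. For $m=3$, they give a closeness test using $O(d^{2/3}/\eps^{8/3})$ observations. These results do not say whether the worse dependence on $\eps$ is necessary, or whether $d^{2/3}$ is attainable with $m=2$. To our knowledge, both questions have remained open.

The difficulty with two draws is as follows. Optimal closeness tests estimate a squared distance in which frequent symbols are down-weighted \citep{chan2014,dk2016}. An unbiased estimate of a square uses two draws per stratum. The weights are also unknown, and no independent draw is left for estimating them.

\section{Optimality}\label{sec:opt}

Define
\[
R_m(d,\eps)=
\begin{cases}
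d/\eps^2,&m=1,\\
d^{3/4}/\eps^{3/2}+\sqrt d/\eps^2,&m=2,\\
d^{2/3}/\eps^{4/3}+\sqrt d/\eps^2,&m\ge3.
\end{cases}
\]

\begin{theorem}[Sample Complexity]\label{thm:main}
There are absolute constants $c,C,\eps_0>0$ such that the following holds for all $m,K\ge1$ and $d\ge2$. If $n\ge CR_m(d,\eps)$, a valid closeness test exists. If $\eps\le\eps_0$ and $n\le cR_m(d,\eps)$, none exists.
\end{theorem}

The theorem answers both questions. From three draws on, arbitrary heterogeneity costs only a constant factor relative to \eqref{eq:iid}. With two draws and fixed $\eps$, the complexity is $d^{3/4}$, strictly between the costs of iid testing and of learning. Two draws match the iid rate exactly when $\eps\lesssim d^{-1/2}$. Table~\ref{tab:rates} compares our rates with the earlier bounds.

\begin{table}[ht]
\centering
\caption{Sample size per population under stratified sampling.}\label{tab:rates}
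\begin{tabular}{llll}
\toprule
Problem&Draws&\citet{garg2023}&This paper\\
\midrule
Closeness&$m=1$&$\Omega(d)$, $O(d/\eps^2)$&$\Theta(d/\eps^2)$\\
Closeness&$m=2$&$O(d/\eps^2)$, by learning&$\Theta(d^{3/4}/\eps^{3/2}+\sqrt d/\eps^2)$\\
Closeness&$m\ge3$&$O(d^{2/3}/\eps^{8/3})$&$\Theta(d^{2/3}/\eps^{4/3}+\sqrt d/\eps^2)$\\
Identity&$m\ge2$&$O(\sqrt d/\eps^2+1/\eps^4)$&$\Theta(\sqrt d/\eps^2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Tests from Independent Copies of a Stratified Sample}\label{sec:tests}

Let \emph{round} $j$ consist of the $j$th draw from every stratum. As in the construction of \citet{kallus2020}, the rounds are iid even though the draws within a round are not. Let $X^{(j)}_x$ and $Y^{(j)}_x$ count the occurrences of symbol $x$ in round $j$ of the two populations, and set
\begin{align*}
D^{(j)}&=X^{(j)}-Y^{(j)},&\Delta&=\E D^{(j)}=K(p_*-q_*),\\
N^{(j)}&=X^{(j)}+Y^{(j)},&\ell&=\E N^{(j)}=K(p_*+q_*).
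\end{align*}
The next lemma is the classical variance comparison underlying Theorem~8 of \citet{kallus2020}.

\begin{lemma}\label{lem:strat}
For every $f\in\mathbb R^d$, we have $\var\langle f,X^{(j)}\rangle\le K\var_{p_*}[f]$. Consequently, $\var\langle f,D^{(j)}\rangle\le\sum_x\ell_xf_x^2$.
\end{lemma}

We use the later rounds to choose a direction $H$, and the first round to test in that direction. For $m\in\{2,3\}$, let $Z=\langle D^{(1)},H\rangle$, where
\begin{align*}
m=2:&\quad H_x=\frac{D^{(2)}_x}{L+N^{(2)}_x},\qquad L=\max\{K^{1/3},K/d\},\\
m=3:&\quad H_x=\frac{D^{(2)}_x}{L+N^{(3)}_x},\qquad L=\max\{2,K/d\}.
\end{align*}
Normalizing by observed counts follows \citet{chan2014}, and taking the weights from a separate sample follows \citet{dk2016}. In both cases $Z$ has mean exactly zero under the null hypothesis.

\begin{theorem}[Closeness]\label{thm:upper}
There are absolute constants $C_1,C$ such that, for $m\in\{2,3\}$ and $K\ge CR_m(d,\eps)$, the test that rejects when $Z>C_1\sqrt{K/L}$ is valid.
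\end{theorem}

When $m=2$, the numerator and denominator of $H_x$ are correlated:
\[
\cov(D^{(2)}_x,N^{(2)}_x)=\Delta_x-\sum_kp_k(x)^2+\sum_kq_k(x)^2.
\]
If $\Delta_x=0$, this is exactly the difference between the variance reductions that stratification gives the two populations. Under the alternative, such terms can offset the signal. A larger $L$ weakens their effect but admits more noise from frequent symbols, and $L=K^{1/3}$ balances the two.

In identity testing the weights are known, so this problem does not arise.

\begin{theorem}[Identity]\label{thm:identity}
There is an absolute constant $C$ such that, for every known $q$ and every $m\ge2$, a valid identity test exists whenever $n\ge C\sqrt d/\eps^2$.
\end{theorem}

Our tests use the stratum labels only to form the rounds. Since the lower bounds allow any use of the labels, no further use can improve the rates.

\section{Stratified vs iid Sampling with Two Draws}\label{sec:lower}

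We now show that the trade-off above is unavoidable for every test.

\begin{theorem}[Separation]\label{thm:lower}
There are absolute constants $c,\eps_0>0$ such that no valid closeness test exists when $m=2$, $d^{-1/2}\le\eps\le\eps_0$, and $K\le c\,d^{3/4}/\eps^{3/2}$.
\end{theorem}

Two ingredients of the proof are familiar: masking rare symbols by frequent ones \citep{batu2013}, and comparing Poisson laws for the numbers of symbols with each pattern of counts \citep{valiant2011}. With iid data they give $d^{2/3}$. The new ingredients are Lemmas~\ref{lem:algebra} and~\ref{lem:transport}.

\subsection{A Class of Random Instances}

We reserve one dummy symbol and use two kinds of strata. The \emph{diffuse} strata of a population share one distribution. A \emph{dedicated} stratum puts some probability on a single symbol and the rest on the dummy.

A non-dummy symbol is described by its \emph{type} $\omega=(\lambda,\mu,\mathbf s,\mathbf t)$. Here $\lambda,\mu\ge0$ are its probabilities summed over the diffuse strata of the two populations. The finite lists $\mathbf s,\mathbf t$, with entries in $[0,1]$, give its probabilities in the strata dedicated to it. The \emph{size} $|\omega|$ is $\lambda+\mu$ plus the lengths of both lists. The \emph{gap} is
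\[
\lambda+\sum_is_i-\mu-\sum_jt_j,
\]
which equals $K(p_*(x)-q_*(x))$ for a symbol $x$ of this type. A type with gap zero is \emph{balanced}, as is a measure carried by such types.

The \emph{record} of a symbol consists of three counts per population: its occurrences in diffuse strata, the number of dedicated strata showing it once, and the number showing it twice. If the diffuse counts are taken to be Poisson, the record has generating function
\[
G_\omega=e^{\lambda a+\mu a'}\prod_iu(s_i)\prod_jv(t_j),
\]
where
\begin{gather*}
u(s)=(1-s)^2+2s(1-s)z_1+s^2z_2=1+s\alpha+s^2\beta,\\
a=2(z_0-1),\qquad\alpha=2(z_1-1),\qquad\beta=1-2z_1+z_2,
\end{gather*}
and $v(t)=1+t\alpha'+t^2\beta'$ and $a'$ are defined in the same way from $z_0',z_1',z_2'$.

We identify finite signed measures on $\mathbb Z_{\ge0}^6$ with their generating functions, so that multiplication is convolution. For a finite nonnegative measure $\Pi$ on types, put
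\[
G_\Pi=\int G_\omega\,d\Pi,\qquad\cost(\Pi)=\int\Big(\frac1d+\frac{|\omega|}K\Big)d\Pi.
\]
The cost measures the fraction of the available symbols and strata that $\Pi$ uses. Write $\chi^2(\nu\|G)=\sum_y\nu(y)^2/G(y)$, with $0/0=0$. We define the \emph{price} of hiding a signed measure $\nu$ as
\[
\pr(\nu)=\inf\big\{\cost(\Pi_0+\Pi_1+\Gamma)+\chi^2(\nu+G_{\Pi_1}-G_{\Pi_0}\,\|\,G_\Gamma)\big\}.
\]
The infimum is over finite nonnegative measures with $\Pi_0$ and $\Gamma$ balanced. We will add $\Pi_0$ to the null instance, $\Pi_1$ to the alternative, and $\Gamma$ to both as background noise.

\begin{lemma}\label{lem:reduction}
Let $m=2$ and $\gamma=10^{-3}$. Let $\Lambda_0$ be a balanced measure. Let $\Lambda_1$ have total mass $T\ge1/\gamma$ and be carried by types whose absolute gap is at least $2\eps K/T$. If
\[
\cost(\Lambda_0+\Lambda_1)\le\gamma\qquad\text{and}\qquad\pr(G_{\Lambda_1}-G_{\Lambda_0})<\gamma,
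\]
then no valid closeness test exists.
\end{lemma}

\subsection{An Identity for Two Draws}

A \emph{gadget} is a balanced type with $\lambda=\mu=0$. We identify it with its generating function. Gadgets are closed under multiplication, so their linear span $\Acal$ is a subalgebra of $\mathbb R[\alpha,\beta,\alpha',\beta']$. Define
\[
\sigma=\alpha+\alpha',\qquad\tau_2=\alpha^2-2\beta,\qquad\tau_2'=\alpha'^2-2\beta'.
\]

\begin{lemma}\label{lem:algebra}
We have $\sigma,\tau_2,\tau_2'\in\Acal$. Moreover, there are gadgets $g_1,\dots,g_r$, with $g_1=u(1/2)v(1/2)$, and elements $A_{ij},B_{ij}\in\Acal$ such that
\begin{equation}\label{eq:key}
\alpha^2(g_i-1)=\sum_{j=1}^r(g_j-1)(A_{ij}+\alpha B_{ij}),\qquad i=1,\dots,r.
\end{equation}
\end{lemma}

These objects do not depend on $d$, $K$, or $\eps$, and we fix them from now on.

To interpret \eqref{eq:key}, give a symbol a gap of $\pm\eta$ with a random sign, by adding one dedicated stratum. Up to terms that balanced types can reproduce, its record law changes by a multiple of $\eta^2\alpha^2$. This signal cannot be erased, because the squared gap has an unbiased estimator. The identity says that it can be \emph{moved} to a symbol carrying one more gadget, using only terms of order zero and one in $\alpha$. Such terms turn out to be cheap.

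\subsection{Moving the Signal to Frequent Symbols}

Fix a smooth probability density $\varphi$ on $\mathbb R^r$ supported in $[1,2]^r$, and let
\[
V(x)=\exp\Big(\sum_{i=1}^rx_i(g_i-1)\Big),\qquad U_b=\int V(b\theta)\varphi(\theta)\,d\theta.
\]
Thus $V(x)$ is the record law of a balanced type built from independent Poisson$(x_i)$ numbers of the gadgets $g_i$. A \emph{level-$b$ law} is a product $G_\omega V(b\theta)$, where $\theta\in[1,2]^r$ and $\omega$ is balanced with size bounded by an absolute constant. Multiplying it by a fixed element of $\Acal$ gives a finite linear combination of level-$b$ laws with fixed coefficients. Put $\delta=K/d$.

\begin{lemma}\label{lem:prices}
Let $M$ be a level-$b$ law, where $0\le b\le K^{1/3}$ and $\delta\le1+b$. For either sign,
\begin{align}
\pr(\pm M)&\lesssim(1+b)/K,\label{eq:p0}\\
\pr(\pm\alpha M),\ \pr(\pm\alpha'M)&\lesssim(1+b)^{1/4}K^{-3/4},\label{eq:p1}\\
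\pr(\pm\alpha^2M),\ \pr(\pm\alpha'^2M)&\lesssim(1+b)^{-1/2}K^{-1/2}.\label{eq:p2}
\end{align}
If $\delta<1$, $0\le x\le2$, and $F$ is a monomial of degree at most five in $a,\alpha',\beta'$, then
\begin{equation}\label{eq:p3}
\pr(\pm Fe^{xa+\delta a'})\lesssim K^{-1/2}.
\end{equation}
\end{lemma}

Hiding the signal at a bounded level has price of order $K^{-1/2}$ in \eqref{eq:p2}, which leads to the iid rate. At level $K^{1/3}$ the bound drops to $K^{-2/3}$. The next lemma shows that moving the signal there costs no more than this. Define the base law
\[
M_0=\begin{cases}e^{\delta(a+a')},&\delta<1,\\U_\delta,&\delta\ge1.\end{cases}
\]

\begin{lemma}\label{lem:transport}
If $\delta\le K^{1/3}$, then $\pr(\alpha^2M_0)\lesssim K^{-2/3}$ and $\pr(\alpha'^2M_0)\lesssim K^{-2/3}$.
\end{lemma}

An $\ell_1$ distance $\eps$ spread over about $d$ symbols has total squared gap of order $\eps^2K^2/d$. It can therefore be hidden whenever $\eps^2K^{4/3}/d$ is small, which is the condition of Theorem~\ref{thm:lower}.

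\section{Conclusions and Future Directions}

We determined the sample complexity of closeness testing under stratified sampling for every number of draws per stratum. Matching the iid rate takes one draw for learning, two for identity testing, and exactly three for closeness testing. With two draws, the optimal exponent for closeness testing is $3/4$.

Several questions remain. We did not optimize constants, and our lower bounds assume that $\eps$ is below an absolute constant. It would be useful to treat designs in which the number of draws varies across strata. Another direction is to find the number of draws needed for independence testing, and for estimating functionals such as entropy.

\appendix

\section{Notation}

\begin{center}
\begin{tabular}{l|l}
$d,K,m,n$&Symbols, strata, draws per stratum, $n=mK$\\
$p_*,q_*$&Pooled distributions\\
$D^{(j)},N^{(j)}$&Difference and sum of the counts in round $j$\\
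$\Delta,\ell$&Their expectations\\
$\omega,|\omega|,G_\omega$&Type of a symbol, its size, its record law\\
$u(s),v(t)$&Generating functions of dedicated strata\\
$\Acal,g_i$&Span of the gadgets, the fixed gadgets\\
$\pr(\nu)$&Price of hiding $\nu$\\
$\delta,M_0$&$K/d$, the base law
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:strat}]
By independence and the law of total variance,
\[
\var\langle f,X^{(j)}\rangle=\sum_k\var_{p_k}[f]\le K\var_{p_*}[f]\le K\sum_xp_*(x)f_x^2.
\]
Add the corresponding bound for the independent vector $Y^{(j)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $K\ge8$, so that $2\le L\le K$. Put $w_x=1/(L+\ell_x)$ and $S=\sum_x\Delta_x^2w_x$. We have $|\Delta_x|\le\ell_x$, $\ell_xw_x\le1$, and $\sum_x\ell_x=2K$. Hence
\begin{equation}\label{eq:sums}
\sum_x\ell_x^2w_x^2\le2K/L,\qquad\sum_x\ell_x^2w_x^3\le2K/L^2.
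\end{equation}
Under the null, $S=0$. Under the alternative, Cauchy--Schwarz and $dL\ge K$ give
\begin{equation}\label{eq:signal}
S\ge\frac{K^2\eps^2}{dL+2K}\ge\frac{K^2\eps^2}{3dL}.
\end{equation}

We use two standard tools. First, if $N$ is a sum of independent Bernoulli variables with mean $\bar\ell$, a Chernoff bound gives, for $1\le j\le4$,
\[
\E(L+N)^{-j}\le(L+\bar\ell/2)^{-j}+L^{-j}e^{-\bar\ell/8}\lesssim(L+\bar\ell)^{-j}.
\]
Within one round, let $N_x^{-i}$ be the count of $x$ without draw $i$. Its mean is at least $\ell_x-1$, and $L\ge2$, so
\begin{equation}\label{eq:inverse}
\E(L+N_x)^{-j}\le\E(L+N_x^{-i})^{-j}\lesssim w_x^j.
\end{equation}
Second, the Efron--Stein inequality \citep[Theorem~3.1]{blm2013} states that $\var F\le\sum_i\E(F-F_i)^2$ for a function $F$ of independent draws, whenever $F_i$ does not depend on draw $i$. We always take $F_i$ to be the statistic computed with draw $i$ deleted. If $r_i$ is the law of draw $i$, then $\sum_ir_i(x)=\ell_x$.

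\paragraph{Two draws.}
Adding one occurrence of $x$ to round 2 changes only $H_x$, and changes it by at most $2/(L+N_x^{-i})$. Thus Efron--Stein and \eqref{eq:inverse} give
\[
\var H_x\lesssim\ell_xw_x^2,\qquad\var\langle\Delta,H\rangle\lesssim\sum_x\Delta_x^2\ell_xw_x^2\le S.
\]
Write $\E H_x=\Delta_x\E(L+N_x)^{-1}+e_x$, where $e_x=\cov(D_x,(L+N_x)^{-1})$. Expanding $D_x$ as a signed sum of indicators gives
\[
|e_x|\le\sum_ir_i(x)\,\E\Big[\frac1{L+N_x^{-i}}-\frac1{L+N_x^{-i}+1}\Big]\lesssim\ell_xw_x^2.
\]
In particular, $\E H_x^2\lesssim(\ell_x+\Delta_x^2)w_x^2$. By Jensen's inequality, $\E(L+N_x)^{-1}\ge w_x$. Therefore, for an absolute constant $C_2$,
\[
\E Z\ge S-\sum_x|\Delta_xe_x|\ge\frac S2-\sum_x\frac{e_x^2}{2w_x}\ge\frac S2-\frac{C_2K}{L^2}\ge\frac S2-C_2\sqrt{K/L}.
\]
The last two steps use \eqref{eq:sums} and $L^3\ge K$.

\paragraph{Three draws.}
The numerator and denominator of $H_x$ are now independent. Hence $\E Z\ge S$ and again $\E H_x^2\lesssim(\ell_x+\Delta_x^2)w_x^2$. Condition on round 3. Apply Lemma~\ref{lem:strat} to the conditional variance of $\langle\Delta,H\rangle$, and Efron--Stein to its conditional mean. This gives
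\[
\var\langle\Delta,H\rangle\lesssim\sum_x\Delta_x^2\ell_xw_x^2+\sum_x\Delta_x^4\ell_xw_x^4\le2S.
\]

\paragraph{Conclusion.}
In both cases, Lemma~\ref{lem:strat} applied conditionally on $H$ and \eqref{eq:sums} give
\[
\var Z\le\sum_x\ell_x\E H_x^2+\var\langle\Delta,H\rangle\lesssim K/L+S.
\]
Under the null, $\E Z=0$, so Chebyshev's inequality controls the rejection probability once $C_1$ is large. Since $K/L\ge1$, it also gives the required power once $S\ge C_3\sqrt{K/L}$ for a large constant $C_3$. By \eqref{eq:signal}, it suffices that $K^3\eps^4\ge9C_3^2d^2L$. For $L=K^{1/3}$, $L=2$, and $L=K/d$, this requires $K$ to exceed a constant multiple of $d^{3/4}/\eps^{3/2}$, $d^{2/3}/\eps^{4/3}$, and $\sqrt d/\eps^2$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Split the draws of each stratum into $\lfloor m/2\rfloor$ pairs and treat each pair as a stratum. This preserves $p_*$, so we may assume $m=2$. In this proof let $\Delta=K(p_*-q)$, $\ell=Kp_*$, $w_x=1/(Kq(x)+K/d)$, and $S=\sum_x\Delta_x^2w_x$. Define
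\[
Z=\sum_xw_x\big(X^{(1)}_x-Kq(x)\big)\big(X^{(2)}_x-Kq(x)\big).
\]
Then $\E Z=S$. Since $\sum_x1/w_x=2K$, we have $S\ge K\eps^2/2$ under the alternative. Also $\ell_xw_x\le1+|\Delta_x|w_x$ and $\sum_x\Delta_x^2w_x^2\le dS/K$. Conditioning on round 2 and using Lemma~\ref{lem:strat} gives
\[
\var Z\le\sum_x\ell_x^2w_x^2+2\sum_x\ell_x\Delta_x^2w_x^2\le2d+\frac{2dS}K+2S\Big(1+\sqrt{dS/K}\Big).
\]
For $K\ge\sqrt d$, this is $\lesssim d+\sqrt d\,S+d^{1/4}S^{3/2}$. Reject when $Z$ exceeds a large multiple of $\sqrt d$. Chebyshev's inequality shows that this test is valid once $K\eps^2/\sqrt d$ is large enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Choose $\Pi_0,\Pi_1,\Gamma$ for which the quantity in the definition of the price is below $\gamma$. Under hypothesis $i\in\{0,1\}$, draw a Poisson process of types with intensity $\Xi_i=\Lambda_i+\Pi_i+\Gamma$. Note that $\cost(\Xi_i)\le2\gamma$.

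\paragraph{The instances.}
Call the draw feasible if $\sum_\omega(1/d+|\omega|/K)\le1/2$. By Markov's inequality, this fails with probability at most $4\gamma$. Given a feasible draw, assign the types to distinct, uniformly random non-dummy symbols.

In the first population, let the first $K_1=\lceil K/2\rceil$ strata be diffuse, with probability $\lambda_x/K_1$ on symbol $x$ and the remainder on the dummy. Place the dedicated strata at uniformly random positions among the other strata, and let all unused strata be point masses at the dummy. Build the second population likewise. Feasibility ensures that there are enough symbols and strata, and that all of these are probability distributions.

Under hypothesis 0 all types are balanced, so $p_*=q_*$. Under hypothesis 1, at least $T/2$ types come from $\Lambda_1$, except with probability at most $4/T\le4\gamma$. In that case $\|p_*-q_*\|_1\ge\eps$.

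\paragraph{Reduction to records.}
Given the types and the multiset of actual records, the symbol names are uniformly random. So are the positions of the dedicated strata, the order within each of their pairs, and the order of the diffuse draws. Hence the full labeled dataset can be generated from the multiset of records by a kernel that does not depend on the types. Extend this kernel arbitrarily to multisets that cannot occur.

The actual diffuse counts are multinomial, whereas $G_\omega$ treats them as independent Poisson variables. The two models agree conditionally on the total non-dummy diffuse count of each population. We use the bound
\[
d_{\mathrm{TV}}\big(\mathrm{Bin}(N,p),\mathrm{Poisson}(Np)\big)\le p
\]
of \citet{barbour1984}, with $N=2K_1$. It lets us couple the models so that they differ with conditional probability at most $\sum_x(\lambda_x+\mu_x)/K_1$, whose expectation is at most $4\gamma$.

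Consequently, a valid test yields a test based on the Poissonized records that rejects with probability at most $1/3+8\gamma$ under hypothesis 0, and at least $2/3-12\gamma$ under hypothesis 1.

\paragraph{Indistinguishability.}
Under hypothesis $i$, the Poissonized records form a Poisson process on $\mathbb Z_{\ge0}^6$ with intensity $G_{\Xi_i}$. The Kullback--Leibler divergence of Poisson$(x)$ from Poisson$(y)$ is at most $(x-y)^2/y$. Since $G_{\Xi_0}\ge G_\Gamma$, the divergence between the two processes is at most $\chi^2(G_{\Xi_1}-G_{\Xi_0}\|G_\Gamma)\le\gamma$. By Pinsker's inequality, their total variation distance is at most $\sqrt\gamma<1/3-20\gamma$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:algebra}]
Let $\mathcal R=\mathbb R[\alpha,\beta,\alpha',\beta']$. Define $\tau_j\in\mathcal R$ by the formal expansion $\log u(s)=\sum_{j\ge1}(-1)^{j-1}\tau_js^j/j$, and define $\tau_j'$ from $v$ in the same way. Newton's identities give
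\[
\tau_1=\alpha,\qquad\tau_2=\alpha^2-2\beta,\qquad\tau_j=\alpha\tau_{j-1}-\beta\tau_{j-2}\quad(j\ge3).
\]
Eliminating $\beta$ yields
\begin{equation}\label{eq:newton}
\alpha^3=3\alpha\tau_2-2\tau_3,\qquad\alpha^2\tau_j=2\alpha\tau_{j+1}-2\tau_{j+2}+\tau_2\tau_j\quad(j\ge2).
\end{equation}
The same identities hold with primes.

\paragraph{Choice of gadgets.}
For $0\le s\le1/2$, both $u(s)v(s)$ and $u(s)^2v(2s)$ are gadgets. By interpolation, their coefficients as polynomials in $s$ lie in $\Acal$. So do the coefficients of their formal logarithms, because $\Acal$ is an algebra. Thus $\tau_j+\tau_j'$ and $2\tau_j+2^j\tau_j'$ lie in $\Acal$ for every $j\ge1$. It follows that $\sigma\in\Acal$, and that $\tau_j,\tau_j'\in\Acal$ for $j\ge2$.

Choose finitely many gadgets $g_1=u(1/2)v(1/2),g_2,\dots,g_r$ such that the algebra $\Acal_0=\mathbb R[g_1,\dots,g_r]$ contains $\sigma$ and $\tau_j,\tau_j'$ for $2\le j\le5$. Let $I$ be the ideal of $\Acal_0$ generated by the $g_i-1$. Every gadget has constant term one in $\mathcal R$, so $I$ consists exactly of the elements of $\Acal_0$ with constant term zero. In particular, it contains $\sigma$ and the listed $\tau_j,\tau_j'$.

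Set $J=I+\alpha I$. This is an $\Acal_0$-module, and it contains $\alpha'I$ because $\alpha'=\sigma-\alpha$. To obtain \eqref{eq:key}, it suffices to show that $\alpha^2(g_i-1)\in J$.

\paragraph{An ideal of $\mathcal R$ inside $J$.}
We claim that $\alpha^2f\in J$ for each $f\in\{\tau_2,\tau_3,\tau_2',\sigma\}$.
\begin{itemize}
\item For $\tau_2$ and $\tau_3$, this is the second identity in \eqref{eq:newton}.
\item Its primed version gives $\alpha'^2\tau_2'\in J$. Since $\alpha^2-\alpha'^2=2\alpha\sigma-\sigma^2$, also $\alpha^2\tau_2'\in J$.
\item The first identity and its primed version give $\alpha^3,\alpha'^3\in J$. Since $\alpha^3+\alpha'^3=\sigma^3-3\alpha\sigma^2+3\alpha^2\sigma$, also $\alpha^2\sigma\in J$.
\end{itemize}
Now $\alpha'$, $\beta=(\alpha^2-\tau_2)/2$, and $\beta'=(\alpha'^2-\tau_2')/2$ all lie in $\Acal_0[\alpha]$. Together with the first identity in \eqref{eq:newton}, this shows that
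\[
\mathcal R=\Acal_0+\alpha\Acal_0+\alpha^2\Acal_0.
\]
For each of the four elements $f$ above, we have $f,\alpha f,\alpha^2f\in J$, and hence $f\mathcal R\subseteq J$. So $J$ contains the ideal $J_0$ of $\mathcal R$ that they generate.

\paragraph{Conclusion.}
Modulo $J_0$, we have $\alpha'=-\alpha$, $\beta=\beta'=\alpha^2/2$, and $\alpha^3=0$. Hence $u(s)=e^{s\alpha}$ and $v(t)=e^{-t\alpha}$ in $\mathcal R/J_0$, where the exponential series terminate. A gadget has gap zero, so it equals one in this quotient. Thus $g_i-1\in J_0$, and $\alpha^2(g_i-1)\in J_0\subseteq J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prices}]
We first record the rules for combining prices. By Cauchy--Schwarz,
\[
\chi^2\Big(\int\nu_t\,dt\,\Big\|\int G_t\,dt\Big)\le\int\chi^2(\nu_t\|G_t)\,dt,
\]
and likewise for sums. Hence $\pr$ is subadditive, and clearly $\pr(t\nu)=t\,\pr(\nu)$ for $t>0$. All bounds below come from explicit triples $(\Pi_0,\Pi_1,\Gamma)$ that are measurable in the parameters, so the bounds may also be integrated. The same inequality shows that convolving both arguments of $\chi^2$ with a probability law cannot increase it.

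\paragraph{Proof of \eqref{eq:p0}.}
We have $M=G_\Pi$ for a balanced probability measure $\Pi$ with mean size $\lesssim1+b$. Since $1/d=\delta/K$, its cost is $\lesssim(1+b)/K$. Take $\Pi_0=\Pi$ to cancel $M$, or $\Pi_1=\Pi$ to cancel $-M$. As $\Pi_1$ need not be balanced, the same argument gives
\begin{equation}\label{eq:unbalanced}
\pr(-u(h)M),\ \pr(-v(h)M)\lesssim(1+b)/K\qquad(0\le h\le1).
\end{equation}

\paragraph{Proof of \eqref{eq:p2}.}
Let $P_y=e^{y(z_1-1)}$. The monomial $z_1$ has coefficient $1/8$ in $g_1$. Therefore $M=P_yM'$ for a probability law $M'$, where $y=b\theta_1/8$. Put $\hat y=y+1/8$. For $t>0$, choose the balanced background with
\[
G_\Gamma=tMe^{g_1-1}\ge te^{-1}P_{\hat y}M',
\]
where the inequality is coefficientwise. Its cost is $\lesssim t(1+b)/K$.

We have $\alpha^2P_y=4\,\partial_y^2P_y$, and the Poisson probabilities satisfy
\[
\sum_{j\ge0}\frac{P_y(j)P_{y'}(j)}{P_{\hat y}(j)}=\exp\Big(\frac{(y-\hat y)(y'-\hat y)}{\hat y}\Big).
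\]
Apply $\partial_y^2\partial_{y'}^2$ with $\hat y$ fixed, and evaluate at $y=y'=\hat y-1/8$. Since $\hat y\ge(1+b)/8$, this gives $\chi^2(\alpha^2P_y\|P_{\hat y})\lesssim(1+b)^{-2}$. Hence
\[
\pr(\pm\alpha^2M)\lesssim\frac{t(1+b)}K+\frac1{t(1+b)^2}.
\]
Take $t=K^{1/2}(1+b)^{-3/2}$. The proof for $\alpha'$ is symmetric.

\paragraph{Proof of \eqref{eq:p1}.}
For $0<h\le1$,
\[
-\alpha=-\frac{u(h)}h+\frac1h+\frac h2(\alpha^2-\tau_2).
\]
Since $\tau_2\in\Acal$, the bounds \eqref{eq:p0}, \eqref{eq:p2}, and \eqref{eq:unbalanced} give
\[
\pr(-\alpha M)\lesssim\frac{1+b}{hK}+\frac h{\sqrt{K(1+b)}}.
\]
Take $h=\{(1+b)^3/(8K)\}^{1/4}\le1$. This proves the bound for $-\alpha M$, and by symmetry for $-\alpha'M$. For the other sign, use $\alpha=\sigma-\alpha'$ and $\alpha'=\sigma-\alpha$. The term $\sigma M$ is covered by \eqref{eq:p0}, whose right side is at most a constant times that of \eqref{eq:p1} for $b\le K^{1/3}$.

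\paragraph{Proof of \eqref{eq:p3}.}
Choose the balanced background $G_\Gamma=te^{2(a+a')}e^{g_1-1}$, whose cost is $\lesssim t/K$. Only a fixed finite set of monomials in $z_1',z_2'$ can occur in $F$, and each has a positive coefficient in $e^{g_1-1}$. For any one of them, the coefficient of $z_0^j(z_0')^{j'}$ in $Fe^{xa+\delta a'}$ has absolute value
\[
\lesssim(1+j)^5\,\frac{4^{j+j'}}{j!\,j'!}.
\]
The corresponding coefficient of $G_\Gamma$ is $\gtrsim t\,4^{j+j'}/(j!\,j'!)$. The $\chi^2$ term is therefore $\lesssim1/t$. Take $t=\sqrt K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Write $M_0=EU_{b_0}$, where $(E,b_0)=(e^{\delta(a+a')},0)$ if $\delta<1$ and $(E,b_0)=(1,\delta)$ otherwise. Let $L=K^{1/3}$. For $b\in[b_0,L]$, the product $EV(b\theta)$ is a level-$b$ law satisfying the conditions of Lemma~\ref{lem:prices}. We have
\begin{equation}\label{eq:path}
\alpha^2M_0=\alpha^2EU_L-\int_{b_0}^LE\,\alpha^2\partial_bU_b\,db,
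\end{equation}
with derivatives and integrals taken in the convolution algebra $\ell^1(\mathbb Z_{\ge0}^6)$. By \eqref{eq:p2}, the first term has price $\lesssim(KL)^{-1/2}=K^{-2/3}$.

For the integral, \eqref{eq:key} gives
\begin{gather*}
\alpha^2\partial_bU_b=\sum_{i,j}(A_{ij}+\alpha B_{ij})W_{ij}(b),\\
W_{ij}(b)=\int\theta_i(g_j-1)V(b\theta)\varphi(\theta)\,d\theta.
\end{gather*}
Since $(g_j-1)V(b\theta)=b^{-1}\partial_{\theta_j}V(b\theta)$, integration by parts also gives
\[
W_{ij}(b)=-\frac1b\int\partial_{\theta_j}\big(\theta_i\varphi(\theta)\big)V(b\theta)\,d\theta.
\]
Use the first expression when $b\le1$ and the second when $b>1$. In either case, $EA_{ij}W_{ij}(b)$ and $EB_{ij}W_{ij}(b)$ are signed mixtures of level-$b$ laws with total absolute weight $\lesssim1/(1+b)$. By \eqref{eq:p0} and \eqref{eq:p1}, the second term of \eqref{eq:path} has price
\[
\lesssim\int_0^L\frac{(1+b)^{1/4}K^{-3/4}}{1+b}\,db\lesssim L^{1/4}K^{-3/4}=K^{-2/3}.
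\]
This proves the first claim. For the second, write $\alpha'^2=\alpha^2+\sigma^2-2\alpha\sigma$. By \eqref{eq:p0} and \eqref{eq:p1}, the two extra terms contribute $\lesssim(1+b_0)^{1/4}K^{-3/4}\lesssim K^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We choose a small absolute constant $\rho\in(0,1)$ first, and then choose $c,\eps_0\in(0,1)$ small in terms of $\rho$. Implied constants do not depend on these choices. Set
\[
T=\rho d,\qquad\eta=\frac{2\eps K}T=\frac{2\eps\delta}\rho,\qquad\kappa=d\eta^2K^{-2/3}.
\]
The assumptions $K\le cd^{3/4}\eps^{-3/2}$ and $d^{-1/2}\le\eps\le\eps_0$ imply
\[
\kappa\le\frac{4c^{4/3}}{\rho^2},\qquad\eta\le\frac{2c}\rho,\qquad K\le d^{3/2},\qquad T\ge\frac\rho{\eps_0^2}.
\]
The third inequality gives $\delta\le K^{1/3}$. We may also assume that $T\ge1/\gamma$, $\eta\le\min\{1,\delta\}$, and $\kappa\le1$.

In each of the two cases below, we construct $\Lambda_0,\Lambda_1$ of mass $T$, where $\Lambda_0$ is balanced and $\Lambda_1$ has gaps $\pm\eta$. Writing $\nu=G_{\Lambda_1}-G_{\Lambda_0}$, we show that
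\begin{equation}\label{eq:goal}
\cost(\Lambda_0+\Lambda_1)\lesssim\rho,\qquad\pr(\nu)\lesssim\eta+\kappa.
\end{equation}
Lemma~\ref{lem:reduction} then completes the proof.

\paragraph{The case $\delta\ge1$.}
Let $\Lambda_0$ be $T$ times the law of the random balanced type that defines $M_0=U_\delta$. Obtain $\Lambda_1$ by adding one dedicated stratum of probability $\eta$ to a population chosen by a fair coin. The total cost is $\lesssim\rho d\{1/d+(1+\delta)/K\}\lesssim\rho$, and
\[
\nu=TM_0\Big(\frac{u(\eta)+v(\eta)}2-1\Big)=TM_0\Big(\frac{\eta\sigma}2+\frac{\eta^2}4\big(\alpha^2+\alpha'^2-\tau_2-\tau_2'\big)\Big).
\]
By \eqref{eq:p0}, the terms containing $\sigma,\tau_2,\tau_2'$ have price $\lesssim d\eta\delta/K=\eta$. By Lemma~\ref{lem:transport}, the other terms have price $\lesssim\kappa$. This proves \eqref{eq:goal}.

\paragraph{The case $\delta<1$.}
There are now more symbols than strata, so we place the gaps in the diffuse strata. Let $\Lambda_0$ put mass $T$ on $(\lambda,\mu)=(\delta,\delta)$, and let $\Lambda_1$ put mass $T/2$ on each of $(\delta\pm\eta,\delta)$, all with empty lists. The total cost is $\lesssim\rho$, and
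\[
\nu=TM_0\{\cosh(\eta a)-1\}=\frac{T\eta^2}2a^2M_0+T\int_0^\eta\frac{(\eta-y)^3}6\,a^4\cosh(ya)M_0\,dy.
\]
By \eqref{eq:p3} and $d>K$, the last term has price
\[
\lesssim d\eta^4K^{-1/2}\le(d\eta^2)^2K^{-3/2}\le\kappa^2\le\kappa.
\]
It remains to show that $\pr(a^2M_0)\lesssim K^{-2/3}$. We do so by transferring the signal from diffuse strata to dedicated ones.

For $0\le y\le1$, let $\Psi(y)=M_0e^{ya}v(y)$. This is the record law of the type with $\lambda=\delta+y$, $\mu=\delta$, $\mathbf s$ empty, and $\mathbf t=(y)$. That type is balanced, so $\Psi(y)$ is a level-$0$ law. Its derivatives in $y$ satisfy
\[
\Psi^{(1)}(0)=(a+\alpha')M_0,\qquad\Psi^{(2)}(0)=\{(a+\alpha')^2-\tau_2'\}M_0.
\]
Therefore
\begin{equation}\label{eq:convert}
a^2M_0=\Psi^{(2)}(0)-2\alpha'\Psi^{(1)}(0)+\tau_2'M_0+\alpha'^2M_0.
\end{equation}
The last two terms have price $\lesssim K^{-2/3}$, by \eqref{eq:p0} and Lemma~\ref{lem:transport}.

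For the first two terms, let $h=K^{-1/12}/3$. Taylor's formula with integral remainder gives
\begin{align*}
\Psi^{(1)}(0)&=\frac{-3\Psi(0)+4\Psi(h)-\Psi(2h)}{2h}+\int_0^{2h}\Psi^{(3)}(y)\,\xi_1(dy),\\
\Psi^{(2)}(0)&=\frac{2\Psi(0)-5\Psi(h)+4\Psi(2h)-\Psi(3h)}{h^2}+\int_0^{3h}\Psi^{(4)}(y)\,\xi_2(dy),
\end{align*}
for signed measures $\xi_1,\xi_2$ of total variation $\lesssim h^2$. Both $\alpha'\Psi^{(3)}(y)$ and $\Psi^{(4)}(y)$ equal $e^{(\delta+y)a+\delta a'}$ times a polynomial in $a,\alpha',\beta'$ with bounded coefficients and degree at most five.

Apply \eqref{eq:p0} to the difference quotient for $\Psi^{(2)}(0)$, \eqref{eq:p1} to $\alpha'$ times the difference quotient for $\Psi^{(1)}(0)$, and \eqref{eq:p3} to the remainders. The first two terms of \eqref{eq:convert} then have price
\[
\lesssim h^{-2}K^{-1}+h^{-1}K^{-3/4}+h^2K^{-1/2}\lesssim K^{-2/3}.
\]
This proves \eqref{eq:goal} in the second case.
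\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Recall that the iid lower bound \eqref{eq:iid} applies for every $m$.

\paragraph{At least three draws.}
Split the draws of each stratum into $\lfloor m/3\rfloor$ triples, and treat each triple as a stratum. This preserves $p_*$ and $q_*$ and produces at least $n/5$ strata. The upper bound follows from Theorem~\ref{thm:upper}, and the lower bound is \eqref{eq:iid}.

\paragraph{Two draws.}
The upper bound is Theorem~\ref{thm:upper}. If $\eps\ge d^{-1/2}$, the first term of $R_2$ is the larger one, and Theorem~\ref{thm:lower} gives the lower bound. Otherwise the second term is larger, and \eqref{eq:iid} gives it.

\paragraph{One draw.}
Write $D=D^{(1)}$. By Lemma~\ref{lem:strat}, $\E\|D-\Delta\|_1\le\sum_x\sqrt{\ell_x}\le\sqrt{2dK}$. Hence rejecting when $\|D\|_1>\eps K/2$ is valid for $K\ge Cd/\eps^2$.

For the lower bound we use point-mass strata, following the idea of \citet{garg2023}. If $d$ or $K$ is bounded by an absolute constant, the claim follows from \eqref{eq:iid} after decreasing $c$ and $\eps_0$. So assume that both are large, and let all strata be uniform. Then $\E D_x^2\ge K/d$ and $\E D_x^4\lesssim K/d+(K/d)^2$. H\"older's inequality gives
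\[
\E\|D\|_1\ge\sum_x\frac{(\E D_x^2)^{3/2}}{(\E D_x^4)^{1/2}}\gtrsim\min\{K,\sqrt{Kd}\},
\]
while Efron--Stein gives $\var\|D\|_1\le2K$. For $\eps\le\eps_0$ and $K\le cd/\eps^2$, Chebyshev's inequality now shows that $\|D\|_1\ge\eps K$ with probability greater than $1/2$.

Any dataset with this property occurs with probability one under some alternative, namely the one whose strata are point masses at the observed draws. A valid test must reject each such dataset with probability at least $2/3$. It would then reject the uniform null with probability greater than $1/3$, a contradiction.
\end{proof}

\end{document}
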